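# Three Layers Are Necessary and Sufficient for Dyck Language Recognition by Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a causal Transformer without positional encoding needs for the language $\mathtt{Dyck}_k$, $k\ge2$. Hayakawa and Sato (2024) used five layers for recognition and three for generation, at width $O(\log k)$. In the same architecture, we give a three-layer recognizer and a two-layer generator, each with one head and width 13 for every $k$. With hardmax in one layer, they are correct on all inputs. With softmax throughout, their weights depend on a bound on the nesting depth but not on the length. Both layer counts are optimal. In particular, a single-head two-layer recognizer for lengths up to $N$ needs width $\Omega(N/\log N)$, even with arbitrary real weights and infinite precision. For fixed $k$, this is tight up to the logarithm.

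## 1 Introduction

The language $\mathtt{Dyck}_k$ of well-nested strings over $k$ bracket types is a standard test of whether a sequence model can handle hierarchical structure. Hahn (2020) identified obstacles to processing it with self-attention. Yao et al. (2021) overcame them using layer normalization and a positional encoding that depends on the input length.

Hayakawa and Sato (2024) showed that a starting token and causal masking can replace that encoding. Their recognizer spends one layer reconstructing positions, two computing depths, one matching brackets, and one collecting errors. They give no lower bound on the number of layers, which leaves a question:

> How many layers does a Transformer without positional encoding need for $\mathtt{Dyck}_k$, and how much width does it cost to use fewer?

We answer the first part exactly and the second up to a logarithmic factor. Table 1 compares the results.

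| Method | Language | Layers | Width | Positional encoding |
|---|---|---|---|---|
| **Recognition** | | | | |
| Yao et al. (2021) | $\mathtt{Dyck}_{k,D}$ | 3 | $O(\log k)$ | Length-dependent |
| Hayakawa and Sato (2024) | $\mathtt{Dyck}_k$ | 5 | $O(\log k)$ | None |
| Theorem 1 | $\mathtt{Dyck}_k$ | **3** | **13** | None |
| Theorem 3, Proposition 1 | $\mathtt{Dyck}_k$, length $\le N$ | 2 | $\Omega(N/\log N)$, $O(kN)$ | None |
| **Generation** | | | | |
| Yao et al. (2021) | $\mathtt{Dyck}_k$ | 2 | $O(\log k)$ | Length-dependent |
| Wen et al. (2023) | $\mathtt{Dyck}_{k,D}$ | 2 | $O(k^2D^2)$ | None |
| Hayakawa and Sato (2024) | $\mathtt{Dyck}_k$ | 3 | $O(\log k)$ | None |
| Theorem 2 | $\mathtt{Dyck}_k$ | **2** | **13** | None |

*Table 1: $\mathtt{Dyck}_{k,D}$ is the restriction to nesting depth at most $D$. Section 3.2 explains the conventions on softmax and hardmax.*

The paper makes three contributions.

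1. We construct a three-layer recognizer and a two-layer generator of constant width. Neither reconstructs positions in order to match brackets.
2. We prove that both layer counts are optimal, and that two-layer recognition needs nearly linear width at any precision.
3. We show that a fixed softmax network with inverse-polynomial margin and normalization denominators cannot recognize $\mathtt{Dyck}_k$. For such networks, the dependence on nesting depth in our softmax construction is unavoidable.

## 2 Related Work

**Constructions.** Bhattamishra et al. (2020) recognize $\mathtt{Dyck}_1$ and its shuffles by counting. Yao et al. (2021) encode depth as an angle through layer normalization, and treat the start and end tokens as brackets. We use both ideas. Weiss et al. (2021) give a RASP program for $\mathtt{Dyck}_k$ with a fixed number of layers, using position indices and without a width bound. Hayakawa and Sato (2024) obtain the depth angle from the attention paid to the starting token, and our first layer refines theirs. Amplifying a small signal by normalization also appears in Chiang and Cholak (2022).

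The idea that matched brackets should cancel inside attention is the balance condition of Wen et al. (2023), who study bounded-depth generation. We obtain this cancellation at unbounded depth after a single one-head layer, and turn it into a test for invalid strings.

**Lower bounds.** Bhattamishra et al. (2024) bound the size of one-layer, bounded-precision recognizers of $\mathtt{Dyck}_{2,2}$. Kozachinskiy (2024) introduced a VC-dimension method for one-layer Transformers with infinite precision. We apply that method to the second layer, on inputs whose two parts cannot interact in the first. Our inputs probe a stored bit by popping and restoring a bracket, as in the streaming lower bound of Magniez et al. (2014). The multi-layer lower bounds of Chen et al. (2024) and Yang et al. (2025) concern other tasks and restrict precision. The latter also exploits the insensitivity of a first layer to order.

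## 3 Preliminaries

### 3.1 Dyck Languages

An *input* is $w_{0:n+1}=\texttt{<bos>}\,w_1\cdots w_n\,\texttt{<eos>}$, where $w_1,\dots,w_n\in\{\langle_a,\rangle_a:1\le a\le k\}$. Its *length* is $n$. It belongs to $\mathtt{Dyck}_k$ if its brackets are well nested. We write `()` and `[]` for the first two bracket types.

Regard $\texttt{<bos>}$ as $\langle_0$ and $\texttt{<eos>}$ as $\rangle_0$. Let $\tau_i\in\{0,\dots,k\}$ be the type of $w_i$. Let $o_i=1$ if $w_i$ is opening and $o_i=-1$ if it is closing. The *depth* and the *level* of position $i$ are

$$
\Delta_i=\sum_{j=1}^i o_j,\qquad
\ell_i=\begin{cases}\Delta_i&\text{if }o_i=1,\\ \Delta_i+1&\text{if }o_i=-1.\end{cases}
$$

Matched brackets have the same level. The depth of an input is $\max_i\Delta_i$.

Read the input with a stack, pushing the type of each opening token and popping at each closing token. The *first error* is the first closing position whose type differs from the top of the stack. Only $\texttt{<eos>}$ can legally pop the bottom entry $0$. Hence an input is in $\mathtt{Dyck}_k$ exactly when it has no error.

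### 3.2 Transformer architecture

We use the architecture of Hayakawa and Sato (2024). Each token is embedded in $\mathbb R^d$, with no positional encoding, and $d$ is the *width*. A layer computes

$$
\mathbf h_i=\mathbf x_i+\sum_{j\le i}\alpha_{ij}W_V\mathbf x_j,\qquad
\mathbf y_i=W_1\mathbf h_i,\qquad
\mathbf x_i'=\mathbf h_i+W_2\Big[\boldsymbol\gamma\odot\frac{\mathbf y_i}{\|\mathbf y_i\|}+\boldsymbol\beta\Big]_+ .
$$

Here $(\alpha_{ij})_{j\le i}$ is the softmax of the scores $\langle W_Q\mathbf x_i,W_K\mathbf x_j\rangle$, all matrices are $d\times d$, and $[\cdot]_+$ is ReLU. The normalization is RMS normalization with $\sqrt d$ absorbed into $\boldsymbol\gamma$. We set $\mathbf 0/\|\mathbf 0\|=\mathbf 0$, although our constructions never need this. Arithmetic is exact. Our lower bounds also allow $H$ heads per layer, whose outputs are added.

A *hardmax* head averages over the positions of maximum score. It is the limit of a softmax head whose scores are multiplied by $\lambda\to\infty$, and we denote it by $\lambda=\infty$.

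Hayakawa and Sato treat softmax with large constants as hardmax, which in their proof requires weight above $2/3$ on one position. All hidden vectors in this architecture are bounded, so a fixed softmax head gives each position weight $O(1/i)$. Their constants must therefore be chosen for a maximum length $N$. Our softmax statements give the same guarantee on taking $D=N$, and they also cover longer inputs of depth at most $D$.

### 3.3 Language recognition and generation

A *recognizer* applies an affine head to the final vector at the last position. Its output must be positive on members and negative on all other inputs.

The *$\mathtt{Dyck}_k$ generation process* has parameters $q,r\in(0,1)$ and a probability vector $\boldsymbol\pi$. At depth zero it emits $\langle_a$ with probability $r\pi_a$, and stops with $\texttt{<eos>}$ with probability $1-r$. At positive depth it emits $\langle_a$ with probability $q\pi_a$, and the legal closing bracket with probability $1-q$.

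Following Hayakawa and Sato, a Transformer *realizes* the process if, for every $\epsilon>0$, some affine head followed by softmax predicts the next token within total variation distance $\epsilon$. This must hold on every unfinished prefix of positive probability.

## 4 Theoretical Results

All Transformers below are causal and have no positional encoding.

**Theorem 1 (Three-layer $\mathtt{Dyck}_k$ recognition).** *For every $k\ge1$ there is a three-layer, single-head recognizer $\mathcal T_{k,\lambda}$ of width 13, where $\lambda\in(0,\infty]$ multiplies the second-layer scores, with the following properties at every length.*

1. *Its output is $1$ on every member of $\mathtt{Dyck}_k$.*
2. *For every integer $D\ge1$, its output is less than $-1$ on every non-member of depth at most $D$, provided that*
$$\lambda\ge\tfrac12(D^2+4)^2\ln(2kD).$$

*In particular, $\mathcal T_{k,\infty}$ recognizes $\mathtt{Dyck}_k$. On inputs of length $n$, every vector that is normalized has norm at least $1/(n+2)$.*

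*Proof sketch.*

- **First layer.** It computes a unit vector encoding $\ell_i$. Closing tokens need a shift by one, which comes from combining the residual connection with unequal attention weights.
- **Second layer.** It sums $o_j\tau_j$ and $o_j(k-\tau_j)$ with weights that depend only on levels. Matched pairs cancel, so both sums are nonnegative on a legal prefix. At the first error, one of them is negative.
- **Third layer.** It checks whether any position saw a negative sum.

Appendices A and B give the full proof. ∎

**Corollary 1 (Bounded depth, softmax only).** *For all $k,D\ge1$, a three-layer, single-head softmax Transformer of width 13 recognizes $\mathtt{Dyck}_{k,D}$ on all inputs, with outputs of absolute value at least $1$.*

This is proved at the end of Appendix B.

**Theorem 2 (Two-layer $\mathtt{Dyck}_k$ generation).** *For every $k\ge1$, a two-layer, single-head Transformer of width 13, with hardmax in its second layer, realizes every $\mathtt{Dyck}_k$ generation process. For each process, $D\ge1$ and $\epsilon>0$, a softmax network of the same size has error below $\epsilon$ on all legal unfinished prefixes of depth at most $D$, whatever their length.*

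*Proof sketch.* The first layer is unchanged. In the second, a closing token sums signed type vectors one level below its own. Everything cancels except the top of the stack, and normalization removes the attention denominator. An opening token uses its own type. See Appendix C. ∎

We next show that no layer can be removed.

**Theorem 3 (Lower bound for two-layer recognition).** *Let $k\ge2$. Consider a two-layer recognizer of width $d$ with $H$ softmax or hardmax heads per layer and arbitrary real parameters. If it decides $\mathtt{Dyck}_k$ correctly on all inputs of length $6m$ and depth at most $3$, then*

$$m\le 3H(d+2)\log_2(64eHm).$$

*Correctness up to length $N$ thus requires $Hd=\Omega(N/\log N)$, even if the parameters depend on $N$. No fixed two-layer Transformer recognizes $\mathtt{Dyck}_k$, or $\mathtt{Dyck}_{k,D}$ with $D\ge3$.*

*Proof sketch.* We encode $x\in\{0,1\}^m$ and an index $j$ in an input that is well nested exactly when $x_j=0$. Changing $x$ or $j$ only permutes tokens within blocks of length two, which the first layer cannot see from outside those blocks. The second layer therefore receives $x$ through $H(d+2)$ real numbers that do not depend on $j$. Counting sign patterns limits how many strings $x$ can be decoded from these numbers. See Appendix D. ∎

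**Proposition 1 (Near-tightness).** *For all $k,N\ge1$, a two-layer, single-head softmax Transformer of width $O(kN)$ decides $\mathtt{Dyck}_k$ on all inputs of length at most $N$.*

The proof is in Appendix E.

**Proposition 2 (One layer).** *No one-layer Transformer recognizes $\mathtt{Dyck}_k$. For $k\ge2$, none realizes a generation process with $\pi_1,\pi_2>0$.*

*Proof.* The output of one layer depends only on the current token and the multiset of tokens read. It is therefore the same on the inputs with brackets `()` and `)(`. It is also the same on the prefixes `([()` and `[(()`, whose next-token distributions are at distance $1-q$. ∎

The last result explains why Theorem 1 uses either hardmax or a bound on depth.

**Proposition 3 (Fixed softmax networks).** *Let $k\ge2$, and suppose that a fixed softmax Transformer with $L$ layers and width $d$ recognizes $\mathtt{Dyck}_k$. Let $\mu_m$ be the minimum of $1$, the absolute output, and the norms $\|\mathbf y_i\|$ in all layers, over all inputs of length $2m$. Then*

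$$\mu_m=O\!\left(\exp\Big(-\frac{m^{1/(d+2)}}{L+1}\Big)\right).$$

The proof is in Appendix F.

## 5 Discussion

The construction of Hayakawa and Sato searches for the nearest opening bracket at the required depth, so it must compare positions. Our signed sum needs no such comparison, which saves one layer. Computing the level directly, instead of computing $\Delta_i$ and $\Delta_i+1$ separately, saves another.

Cancellation also explains why length does not affect the softmax construction. A long input may put most of the attention on irrelevant brackets, but each matched pair contributes exactly zero to the numerator. Only brackets still on the stack interfere, and the depth bounds their number.

## 6 Conclusion

For $k\ge2$, a Transformer without positional encoding needs exactly three layers to recognize $\mathtt{Dyck}_k$ and exactly two to generate it. For fixed $k$, one head and lengths up to $N$, recognition is impossible with one layer, takes width $N$ up to a logarithmic factor with two, and takes constant width with three.

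### Limitations

The results concern expressivity in exact arithmetic, not learning. Constant width does not mean constant memory, since a bracket type still occupies $\log k$ bits. The constructions use a starting token and the normalization placement of Hayakawa and Sato. Theorem 3 does not cover networks with positional encoding. Proposition 3 leaves open whether a fixed softmax network can recognize $\mathtt{Dyck}_k$ by relying on superpolynomially small quantities.

## A Vector Representation and Preliminary Lemmas

We specify an attention layer by a bilinear score and a linear value. We specify a feed-forward layer by $\mathbf y$ and by the linear combinations of ReLU units that it writes. Unlisted entries are zero. Unless stated otherwise, $\boldsymbol\gamma=\mathbf 1$ and $\boldsymbol\beta=\mathbf 0$.

### A.1 Cancellation

**Lemma 1.** *Let $\omega:\mathbb Z\to\mathbb R$, let $g$ map types to a real vector space, and put $S_i=\sum_{j\le i}\omega(\ell_j)\,o_j\,g(\tau_j)$.*

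1. *If there is no error through position $i$, and the resulting stack is $(a_0,\dots,a_{\Delta_i})$ from bottom to top, then*
$$S_i=\sum_{\ell=0}^{\Delta_i}\omega(\ell)g(a_\ell).$$
2. *If $i$ is the first error, the stack before it has the form $(a_0,\dots,a_{\ell_i})$, and*
$$S_i=\sum_{\ell=0}^{\ell_i-1}\omega(\ell)g(a_\ell)+\omega(\ell_i)\big(g(a_{\ell_i})-g(\tau_i)\big).$$

*Proof.* An opening token creates the stack entry with index $\ell_i$ and adds its term to the sum. A legal closing token removes the entry with index $\ell_i$ and subtracts its term. Induction gives part 1, with an empty sum after a legal $\texttt{<eos>}$. For part 2, apply part 1 at $i-1$, where $\Delta_{i-1}=\ell_i$, and add the term of position $i$. ∎

### A.2 Level vectors

For $\ell\in\mathbb Z$, define the pairwise distinct unit vectors

$$\mathbf u(\ell)=(u_1(\ell),u_2(\ell))=\frac{(\ell,2)}{\sqrt{\ell^2+4}}.$$

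**Lemma 2.** *For distinct $\ell,\ell'\in\{0,\dots,D\}$, we have $1-\langle\mathbf u(\ell),\mathbf u(\ell')\rangle\ge 2/(D^2+4)^2$.*

*Proof.* The angle $\theta$ between the vectors satisfies

$$\sin\theta=\frac{2|\ell-\ell'|}{\sqrt{(\ell^2+4)(\ell'^2+4)}}\ge\frac2{D^2+4},$$

and $1-\cos\theta\ge\frac12\sin^2\theta$. ∎

### A.3 The common first layer

Both constructions use seven coordinates $(p,c,s,A,B,u_1,u_2)$. In the embedding, $p_i$ indicates an opening token (including $\texttt{<bos>}$), $c_i=1-p_i$, and $s_i$ indicates $\texttt{<bos>}$. Thus $o_i=p_i-c_i$ and $1=p_i+c_i$ are linear in the embedding. Coordinate $A$ is initialized to $c_i/2$, and $B,u_1,u_2$ to zero.

**Lemma 3.** *One single-head softmax layer writes $\mathbf u(\ell_i)$ into $(u_1,u_2)$ and a number $B_i\in[\frac1{i+1},\frac3{i+1}]$ into $B$, at every position of every input.*

*Proof.* **Attention layer.** Use the score

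$$(p_i+c_i)\,s_j\ln2+c_i\Big(c_j\ln2+(p_j-s_j)\ln\tfrac23\Big).$$

The unnormalized attention weights are as follows.

| Query | Key $\texttt{<bos>}$ | Other opening key | Closing key |
|---|---|---|---|
| Opening | $2$ | $1$ | $1$ |
| Closing | $2$ | $2/3$ | $2$ |

Let $Z_i$ be their sum over $j\le i$. The value adds $p_j-s_j-c_j$ to $A$ and $s_j$ to $B$. Then $B_i=2/Z_i$, which lies in the stated interval because every weight lies in $[2/3,2]$.

Let $O$ and $C$ count the opening and closing tokens in $w_{1:i}$. At an opening position, $A_i=(O-C)/Z_i=\ell_i/Z_i$. At a closing position, $Z_i=2+\frac23O+2C$, and the residual connection gives

$$A_i=\frac12+\frac{\frac23O-2C}{Z_i}=\frac{1+O-C}{Z_i}=\frac{\ell_i}{Z_i}.$$

In both cases $(A_i,B_i)=(\ell_i,2)/Z_i$.

**Feed-forward layer.** Take $\mathbf y=(A,-A,A,\sqrt3B)$ and $\boldsymbol\gamma=\sqrt3\,\mathbf 1$. Since $\|\mathbf y\|=\sqrt3\,\|(A,B)\|$, the four units are

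$$[u_1(\ell_i)]_+,\quad[-u_1(\ell_i)]_+,\quad[u_1(\ell_i)]_+,\quad u_2(\ell_i).$$

Write the first minus the second into $u_1$, and the fourth into $u_2$. The third is used only in Corollary 1. ∎

## B Proof of Theorem 1

Add six coordinates $(v,P,Q,E,\bar E,F)$, for a total of 13. The embedding sets $v_i=o_i\tau_i$ and the other five to zero. The first layer is that of Lemma 3.

### B.1 Second layer

**Attention layer.** Use the score $\lambda\langle\mathbf u(\ell_i),\mathbf u(\ell_j)\rangle$. Put

$$\omega_i(\ell)=\exp\big(\lambda(\langle\mathbf u(\ell_i),\mathbf u(\ell)\rangle-1)\big),\qquad M_i=\sum_{j\le i}\omega_i(\ell_j).$$

For $\lambda=\infty$, let $\omega_i$ be the indicator of $\ell=\ell_i$. In either case $\alpha_{ij}=\omega_i(\ell_j)/M_i$, with $\omega_i(\ell_i)=1$ and $1\le M_i\le i+1$.

The value adds $v_j$ to $P$ and $ko_j-v_j$ to $Q$. Hence

$$M_iP_i=\sum_{j\le i}\omega_i(\ell_j)\,o_j\tau_j,\qquad M_iQ_i=\sum_{j\le i}\omega_i(\ell_j)\,o_j(k-\tau_j).$$

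**Feed-forward layer.** Take $\mathbf y=(-P,-Q,B)$ and write the sum of the first two units into $E$:

$$E_i=\frac{[-P_i]_++[-Q_i]_+}{\sqrt{P_i^2+Q_i^2+B_i^2}}\ge0.$$

*Members.* All stack entries lie in $[0,k]$. Lemma 1(1) gives $P_i,Q_i\ge0$, so $E_i=0$ at every position, for every $\lambda$.

*Non-members.* Suppose that the input has depth at most $D$ and that $\lambda$ satisfies the stated bound. Let $i$ be the first error, so that $0\le\ell_i\le D$. By Lemma 2, $\omega_i(\ell)\le1/(2kD)$ for $0\le\ell<\ell_i$. Lemma 1(2) now gives

$$M_iP_i=\delta+\eta_1,\qquad M_iQ_i=-\delta+\eta_2,$$

where $\delta=a_{\ell_i}-\tau_i$ is a nonzero integer and $0\le\eta_1,\eta_2\le\frac12$.

One of these two numbers lies in $[-|\delta|,-\frac12|\delta|]$, and the other lies in $[|\delta|,\frac32|\delta|]$. Also $M_iB_i\le3\le3|\delta|$. Multiplying the numerator and denominator of $E_i$ by $M_i$ yields

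$$E_i\ge\frac{1/2}{\sqrt{1+9/4+9}}=\frac17.$$

### B.2 Third layer and classifier

Uniform attention writes $\bar E_i=\frac1{i+1}\sum_{j\le i}E_j$. The feed-forward layer takes $\mathbf y=(\bar E,B)$ and writes $F=\bar E/\sqrt{\bar E^2+B^2}$. The classifier outputs $1-44F_{n+1}$.

For a member, $F_{n+1}=0$ and the output is $1$. If some $E_j\ge1/7$, then

$$\bar E_{n+1}\ge\frac1{7(n+2)}\ge\frac{B_{n+1}}{21}.$$

Hence $F_{n+1}\ge1/\sqrt{442}>1/22$, and the output is less than $-1$. In all three layers, $\|\mathbf y_i\|\ge B_i\ge1/(n+2)$. ∎

### B.3 Proof of Corollary 1

Choose a finite $\lambda$ as in Theorem 1. Give the third unit in Lemma 3 the bias $\beta_3=-u_1(D)$, and let the first layer write

$$\frac{[u_1(\ell_i)-u_1(D)]_+}{u_1(D+1)-u_1(D)}$$

into $E$. Since $u_1$ is strictly increasing, nothing changes on inputs of depth at most $D$. Any deeper input has a position of level $D+1$, where this quantity is $1$. The second layer adds only nonnegative amounts to $E$, so the output is less than $-1$ by Section B.2. ∎

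## C Proof of Theorem 2

Fix distinct unit vectors $\mathbf t_0,\dots,\mathbf t_k\in\mathbb R^2$ and a constant $K\ge3$. To the seven coordinates of Lemma 3, add three pairs $\mathbf v,\mathbf z,\hat{\mathbf t}$, initialized as

$$\mathbf v_i=o_i\mathbf t_{\tau_i},\qquad \mathbf z_i=p_i(K\mathbf t_{\tau_i}-\mathbf t_0),\qquad \hat{\mathbf t}_i=\mathbf 0.$$

The first layer is that of Lemma 3. Consider a legal unfinished prefix $w_{0:i}$ whose stack has top entry $a$. Note that $a=0$ exactly when $\Delta_i=0$.

### C.1 Second layer

Define the query vector

$$\mathbf g_i=\big(u_1(\ell_i)-\tfrac12u_2(\ell_i),\,u_2(\ell_i)\big)=\kappa_i\,\mathbf u(\ell_i-1),\qquad \kappa_i^2=\frac{(\ell_i-1)^2+4}{\ell_i^2+4}.$$

For $i\ge1$ we have $\ell_i\ge1$, and so $\frac12\le\kappa_i\le1$. Use the score

$$\lambda\big(\langle\mathbf g_i,\mathbf u(\ell_j)\rangle+3p_is_j\big),$$

and let the value add $\mathbf v_j$ to $\mathbf z$. The feed-forward layer takes $\mathbf y=(\mathbf z,-\mathbf z)$ and $\boldsymbol\gamma=\sqrt2\,\mathbf 1$. Subtracting its second pair of units from its first, it writes $\hat{\mathbf t}=\mathbf z/\|\mathbf z\|$.

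**(i) $w_i$ is closing.** Here $\ell_i-1=\Delta_i$, and some earlier position has level $\Delta_i$. The attention weights are proportional to $\omega(\ell_j)$, where

$$\omega(\ell)=\exp\big(\lambda\kappa_i(\langle\mathbf u(\Delta_i),\mathbf u(\ell)\rangle-1)\big).$$

For $\lambda=\infty$, $\omega$ is the indicator of $\ell=\Delta_i$. By Lemma 1(1), $\mathbf z_i$ is a positive multiple of

$$\mathbf t_a+\sum_{\ell=0}^{\Delta_i-1}\omega(\ell)\mathbf t_{a_\ell}.$$

The sum vanishes for $\lambda=\infty$. For finite $\lambda$ and $\Delta_i\le D$, Lemma 2 bounds its norm by $D\exp(-\lambda/(D^2+4)^2)$.

**(ii) $w_i$ is opening.** Here $a=\tau_i$. If $i\ge1$, the score before multiplication by $\lambda$ is at least $2$ at position $0$ and at most $1$ elsewhere. If $i=0$, position $0$ is the only key. Hardmax therefore returns $\mathbf t_0$, and $\mathbf z_i=K\mathbf t_a$. For finite $\lambda$, the attention output has norm at most $1$, so $\|\mathbf z_i-K\mathbf t_a\|\le2$.

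Thus $\hat{\mathbf t}_i=\mathbf t_a$ under hardmax. Under softmax, $\hat{\mathbf t}_i\to\mathbf t_a$ as $\lambda,K\to\infty$, uniformly over all legal unfinished prefixes of depth at most $D$.

### C.2 Generator head

For a constant $C>0$, use the following logits, which are affine in $\hat{\mathbf t}$.

| Token | Logit |
|---|---|
| $\langle_b$ with $b\ge1$ and $\pi_b>0$ | $\ln\pi_b$ |
| $\rangle_b$ with $b\ge1$ | $\ln\frac{1-q}q+C(\langle\mathbf t_b,\hat{\mathbf t}\rangle-1)$ |
| $\texttt{<eos>}$ | $\ln\frac{1-r}r+C(\langle\mathbf t_0,\hat{\mathbf t}\rangle-1)$ |
| Any other token | $-C$ |

Set $\hat{\mathbf t}=\mathbf t_a$ and let $C\to\infty$. The exponentiated logit of $\langle_b$ tends to $\pi_b$ for $b\ge1$. That of $\rangle_a$ equals $(1-q)/q$ if $a\ge1$, and $(1-r)/r$ if $a=0$. All others tend to zero. After normalization, this is the required distribution.

There are only $k+1$ values of $a$, so a single $C$ gives error below $\epsilon/2$ for all of them. This proves the hardmax statement. With $C$ fixed, the predicted distribution is continuous in $\hat{\mathbf t}$, so the uniform convergence in Section C.1 proves the softmax statement. ∎

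## D Proof of Theorem 3

We use the following consequence of a theorem of Warren (1968).

**Lemma 4 (Goldberg and Jerrum, 1995).** *A list of $S\ge\nu$ real polynomials in $\nu$ variables, each of degree at most $g\ge1$, takes at most $(8egS/\nu)^\nu$ sign patterns in $\{-,0,+\}^S$.*

We also use the fact that the signs of $a$, $b$ and $a^2-b^2$ determine the sign of $a+b$.

### D.1 The inputs

For $x\in\{0,1\}^m$ and $j\in\{1,\dots,m\}$, the brackets of the input $w(x,j)$ form $m$ consecutive groups. Group $t$ consists of three blocks of two tokens:

| | Left block | Middle block, $t\ne j$ | Middle block, $t=j$ | Right block |
|---|---|---|---|---|
| $x_t=0$ | `[(` | `()` | `)(` | `)]` |
| $x_t=1$ | `([` | `()` | `)(` | `])` |

Every group with $t\ne j$ is well nested. Group $j$ is `[()()]` if $x_j=0$ and `([)(])` if $x_j=1$. The input has length $6m$ and depth at most $3$, and

$$w(x,j)\in\mathtt{Dyck}_k\iff x_j=0.\tag{1}$$

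### D.2 What the second layer receives

The multiset of tokens in each block is independent of $x$ and $j$. A first-layer output depends only on the current token and the multiset of tokens up to it. Consequently:

- the outputs in left and right blocks depend only on $x$;
- the outputs in middle blocks depend only on $j$;
- the outputs at $\texttt{<bos>}$ and $\texttt{<eos>}$ depend on neither.

In particular, the second-layer queries at $\texttt{<eos>}$ are fixed.

For each second-layer head, summarize the left and right blocks by a triple $(\sigma,Z,\mathbf V)\in\mathbb R^{d+2}$.

- For a softmax head, $\sigma=0$, $Z$ is the sum of the exponentiated scores, and $\mathbf V$ is the correspondingly weighted sum of values.
- For a hardmax head, $\sigma$ is the maximum score in these blocks, $Z$ counts the positions attaining it, and $\mathbf V$ is the sum of their values.

These triples together form a point $\xi(x)\in\mathbb R^\nu$, where $\nu=H(d+2)$.

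Summarize all remaining positions in the same way by $(\sigma',Z',\mathbf V')$, which depends only on $j$. Both $Z$ and $Z'$ are positive. The head's output at $\texttt{<eos>}$ is

$$
\frac{\mathbf V}{Z}\ \text{ if }\sigma>\sigma',\qquad
\frac{\mathbf V+\mathbf V'}{Z+Z'}\ \text{ if }\sigma=\sigma',\qquad
\frac{\mathbf V'}{Z'}\ \text{ if }\sigma<\sigma'.\tag{2}
$$

### D.3 Counting

We partition $\{0,1\}^m$ in three rounds. Each round splits every current class according to the signs of a list of polynomials evaluated at $\xi(x)$. The list may depend on the class.

**Round 1.** Use the $mH$ polynomials $\sigma-\sigma'$, one for each head and each $j$. Within a resulting class, every choice in (2) is fixed. Bringing the heads to a common denominator, we can write the second-layer vector $\mathbf h$ at the end of $w(x,j)$ as $\mathbf X_j(\xi)/Y_j(\xi)$. Here $Y_j$ and the entries of $\mathbf X_j$ are polynomials of degree at most $H$, and $Y_j>0$ on the class.

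Put $\mathbf y_j=W_1\mathbf X_j$ and $R_j=\|\mathbf y_j\|$. Normalization ignores positive factors, so the normalized vector is $\mathbf y_j/R_j$ when $R_j>0$ and zero otherwise.

**Round 2.** For all $j$ and all hidden units $b$, use

$$R_j^2,\qquad y_{j,b},\qquad \gamma_b^2y_{j,b}^2-\beta_b^2R_j^2.$$

These are $m(2d+1)$ polynomials of degree at most $2H$. Their signs determine whether $R_j=0$, and the sign of each $\gamma_by_{j,b}+\beta_bR_j$. They therefore fix the set of active ReLU units for every $j$.

Within a resulting class, the recognizer's output on $w(x,j)$ has the form

$$\frac{U_j}{Y_j}+\frac{T_j}{R_j},$$

where $U_j$ and $T_j$ are polynomials of degree at most $H$. The first term collects the residual connection and all constants. If $R_j=0$, the second term is omitted and we set $T_j=0$.

**Round 3.** Use the $3m$ polynomials

$$U_j,\qquad T_j,\qquad U_j^2R_j^2-T_j^2Y_j^2,$$

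of degree at most $4H$. Their signs determine the sign of the output for every $j$. By (1), every final class contains only one string $x$.

Each list has at most $2m\nu$ polynomials, and we may pad it to exactly that many. By Lemma 4, each round splits a class into at most $(64eHm)^\nu$ parts. Hence

$$2^m\le(64eHm)^{3\nu},$$

which is the claimed inequality.

Finally, take $m=\lfloor N/6\rfloor$. If $H\le m$, the logarithm in the inequality is $O(\log N)$, and so $Hd=\Omega(N/\log N)$. If $H>m$, this bound is immediate. ∎

## E Proof of Proposition 1

**Threshold tests.** Only finitely many inputs have length at most $N$. On a finite set of hidden vectors with a constant coordinate $1$, a feed-forward layer can evaluate any list of linear threshold tests exactly, as follows. Put into $\mathbf y$ the constant $1$ and two copies of each linear form $\phi$. For a sufficiently large $\Gamma$,

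$$\Big[\frac{\Gamma\phi}{\|\mathbf y\|}\Big]_+-\Big[\frac{\Gamma\phi}{\|\mathbf y\|}-1\Big]_+=\mathbb I[\phi>0]$$

on the whole set. The layer can then write any linear combinations of these indicators. To conjoin a test with a $0/1$ coordinate $b$, subtract a large multiple of $1-b$ from $\phi$.

**First layer.** Use one-hot token embeddings and a constant coordinate. At position $j$, uniform attention computes $1/(j+1)$ and $\Delta_j/(j+1)$. For every token $\sigma$ and every $1\le t\le N+1$, the conditions

$$w_j=\sigma\ \wedge\ j\le t\qquad\text{and}\qquad w_j=\sigma\ \wedge\ \ell_j\ge t$$

are linear threshold tests in these features. There are $O(kN)$ of them. From their indicators, the layer writes $\ell_j^+=\max(\ell_j,0)$ and, for every $t$, the numbers $o_j\tau_j\,\mathbb I[j\le t]$ and $o_j(k-\tau_j)\,\mathbb I[j\le t]$.

**Second layer.** Use the score $\ell_j^+\ln(k+1)$. At the last position, attention produces positive multiples of

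$$P_t=\sum_{j\le\min(t,n+1)}(k+1)^{\ell_j^+}o_j\tau_j,\qquad Q_t=\sum_{j\le\min(t,n+1)}(k+1)^{\ell_j^+}o_j(k-\tau_j).$$

For a member, all these numbers are nonnegative by Lemma 1(1). If $t$ is the first error, Lemma 1(2) gives

$$\min(P_t,Q_t)\le-(k+1)^{\ell_t}+k\sum_{\ell=0}^{\ell_t-1}(k+1)^\ell=-1.$$

The feed-forward layer counts the negative numbers among all $P_t$ and $Q_t$. The classifier outputs $1$ minus twice this count. The total width is $O(kN)$. ∎

## F Proof of Proposition 3

The proof uses a polynomial approximation of bounded attention, a device also used by Alman and Song (2023). Below, $C$ denotes constants that depend only on the network. Assume that $m$ is large and that $\mu=\mu_m>0$.

Attention adds convex combinations of values, and the normalized feed-forward layer adds a bounded vector. All hidden vectors are therefore bounded independently of the input.

**Two similar prefixes.** Let $\rho=\lceil m^{1/(d+2)}\rceil$. For $z\in\{\langle_1,\langle_2\}^m$, let $\mathbf x_j^{(l)}$, $0\le j\le m$, be the inputs to layer $l$ on the prefix $\texttt{<bos>}\,z$. By causality they do not depend on the continuation. Consider the moments

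$$\sum_{j=0}^m\big(\mathbf x_j^{(l)}\big)^{\boldsymbol\alpha},\qquad 1\le l\le L,\quad \boldsymbol\alpha\in\mathbb N^d,\quad|\boldsymbol\alpha|\le\rho.$$

There are at most $L(\rho+1)^d$ moments, each of absolute value at most $(m+1)C^\rho$. Rounding them down to multiples of $e^{-\rho}$ gives $\exp(O(\rho^{d+1}))=2^{o(m)}$ possible lists. So there are two strings $z\ne z'$ whose corresponding moments all differ by at most $e^{-\rho}$.

Fix a layer and a head. For a hidden vector $\mathbf x$ in the bounded range, put $\mathbf b=W_K^\top W_Q\mathbf x$ and

$$G_z(\mathbf x)=\sum_{j=0}^m e^{\langle\mathbf b,\mathbf x_j\rangle}(1,\mathbf x_j).$$

This is the prefix's contribution to the attention denominator and numerator, before $W_V$ is applied. Replacing the exponential by its Taylor polynomial of degree $\rho-1$ causes an error of at most $(m+1)C^\rho/\rho!=O(e^{-\rho})$. Each coordinate of the truncated sum is a linear combination of moments, with coefficients of total absolute value at most $e^{\|\mathbf b\|_1}\le C$. Hence, uniformly in $\mathbf x$,

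$$\|G_z(\mathbf x)-G_{z'}(\mathbf x)\|\le Ce^{-\rho}.\tag{3}$$

**A common suffix.** Continue both prefixes with the $m$ closing brackets that match $z$, followed by $\texttt{<eos>}$. Exactly one of the two inputs is a member. Let $\eta_l$ be the largest distance between their corresponding inputs to layer $l$ at positions $i>m$, with $l=L+1$ denoting the final vectors. Then $\eta_1=0$.

At such a position, divide the attention numerators and denominators by $i+1$. By (3) and boundedness, they differ between the two inputs by at most $C(\eta_l+e^{-\rho})$, and the denominators are at least $1/C$. The attention outputs therefore differ by at most $C(\eta_l+e^{-\rho})$. For the normalization,

$$\Big\|\frac{\mathbf y}{\|\mathbf y\|}-\frac{\mathbf y'}{\|\mathbf y'\|}\Big\|\le\frac{2\|\mathbf y-\mathbf y'\|}{\mu}.$$

Thus $\eta_{l+1}\le C\mu^{-1}(\eta_l+e^{-\rho})$, and induction gives $\eta_{L+1}\le C\mu^{-L}e^{-\rho}$.

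The two outputs have opposite signs and absolute value at least $\mu$. It follows that $2\mu\le C\mu^{-L}e^{-\rho}$, that is, $\mu=O(e^{-\rho/(L+1)})$. ∎
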